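\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\Ni}{\mathcal{N}_i}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bfm}{\mathbf{m}}

\title{Optimal Parallel Execution for Distributed Submodular\\ Maximization at Every Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the parallelized greedy algorithm, $n$ agents maximize a submodular function in $q$ iterations, each reacting only to decisions from earlier iterations. Sun, Grimsman and Marden found the best competitive ratio for unrestricted objectives and showed that an even division of the agents attains it. For objectives of total curvature $\lambda<1$ they obtained upper and lower bounds that do not meet. We determine the best ratio exactly, together with an optimal schedule, for all $n$, $q$ and $\lambda$. Their theorem is the limit $\lambda\to1$ of our formula. Even division turns out to be special to that limit: with many agents, the last iteration should be about $1/\lambda$ times as large as each of the others. We show that no information graph does better than the best schedule and that, for fixed $q\ge2$ and $0<\lambda<1$, optimal graphs need quadratically many edges. We also find the exact optimum when the greedy rule may be replaced by any deterministic local rule.
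\end{abstract}

\section{Introduction}

Many coordination tasks, such as placing sensors, covering targets and planning paths for a team of robots, have objectives with diminishing returns. Such objectives are called \emph{submodular}; see \cite{survey} for a recent survey. When every agent must pick one decision from its own set, the greedy algorithm lets the agents take turns, each maximizing its marginal contribution. This secures $1/2$ of the optimal value \cite{fisher}, and $1/(1+\lambda)$ of it if the objective has total curvature $\lambda$ \cite{cc}.

Taking turns is slow, and it requires each agent to observe all of its predecessors. The effect of removing some observations was studied in \cite{gs,grimsman}. Sun, Grimsman and Marden \cite{sgm} asked how to arrange $n$ agents when only $q$ iterations are available. With $r=\lceil n/q\rceil$, their main theorem says that the best ratio is $1/r$ if $n\equiv1\pmod q$ and $1/(r+1)$ otherwise. It is attained by an essentially even partition, and also by a sparse information graph. For total curvature $\lambda$ they proved that the best ratio $\eta_\lambda(n,q)$ satisfies
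\begin{equation}\label{eq:old}
\frac{r-(r-1)\lambda}{r+\lambda}\le\eta_\lambda(n,q)\le\frac{r-(r-1)\lambda}{r},
\end{equation}
where the lower bound is guaranteed by $r$ disjoint cliques of at most $q$ agents each.

To our knowledge \eqref{eq:old} is still the best published estimate. The gap is noted in the recent work \cite{neagu}, which finds the exact curvature guarantee for a different parallel algorithm, batch greedy under a cardinality constraint. There a central decision maker takes several distinct items per round, and the best schedule is one large batch followed by single items.

This leaves the following questions:
\begin{itemize}
\item What is the best ratio under curvature, and does an even partition attain it?
\item Can a general information graph do better, or a sparse one do as well?
\item How much can be gained from a rule other than the marginal contribution?
\end{itemize}
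The last question was raised in \cite{sgm}. We answer all three:
\begin{enumerate}
\item Theorem \ref{thm:main}, our main result, gives the optimal ratio and an optimal schedule for all $n,q,\lambda$. It rests on Theorem \ref{thm:schedule}, which gives the exact ratio of every schedule.
\item Theorem \ref{thm:graph} shows that information graphs have the same optimum, and determines the smaller asymptotic optimum for sparse graphs.
\item Theorem \ref{thm:rule} gives the optimum over all deterministic local rules.
\end{enumerate}

Section \ref{sec:model} sets up the model. Sections \ref{sec:schedules}, \ref{sec:graphs} and \ref{sec:rules} treat the three questions in order. The proofs are in the appendices.

\section{Model}\label{sec:model}

\subsection{Submodular Objectives and Curvature}

We use the model of \cite{sgm}. The agents are $[n]=\{1,\dots,n\}$, with $n\ge2$. Agent $i$ has a finite nonempty decision set $X_i$, and these sets partition a base set $S$. A profile $x\in X=X_1\times\dots\times X_n$ is identified with its set of decisions, and $x_B=\{x_i: i\in B\}$. The objective $f:2^S\to\mathbb{R}_{\ge0}$ is normalized, monotone and submodular. Writing $f(e\mid A)=f(A\cup\{e\})-f(A)$, this means that $f(\emptyset)=0$ and $f(e\mid A)\ge f(e\mid B)\ge0$ whenever $A\subseteq B$.

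Unless stated otherwise, $0<\lambda<1$. Throughout we write
\[
\mu=1-\lambda .
\]

\begin{definition}
An objective has \emph{total curvature} at most $\lambda$ if $f(e\mid A)\ge\mu f(e)$ whenever $e\notin A$. The class of these objectives is $\mathcal F_\lambda$.
\end{definition}

All our worst cases are weighted set cover problems. Each decision covers some weighted targets, and $f$ is the total weight covered. A target is \emph{private} if only one decision covers it. If private targets make up at least a fraction $\mu$ of the value of every decision, then $f\in\mathcal F_\lambda$.

For $f\in\mathcal F_\lambda$ we use the standard decomposition (see \cite{iyer,svw})
\begin{equation}\label{eq:split}
f=w+h,\qquad w(A)=\mu\sum_{e\in A}f(e).
\end{equation}
Here $w$ is modular, so $h$ is normalized and submodular. The curvature condition makes $h$ monotone.

\subsection{Schedules and Information Graphs}

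An \emph{information graph} is a graph $G$ on $[n]$. Agent $i$ \emph{observes} the set $\Ni$ of its neighbors $j<i$. In the greedy algorithm it chooses
\begin{equation}\label{eq:greedy}
x_i\in\argmax_{e\in X_i}f(e\mid x_{\Ni}).
\end{equation}
The \emph{competitive ratio} $\gamma_\lambda(G)$ is the infimum of $f(x)/\max_{o\in X}f(o)$ over all $X$, all $f\in\mathcal F_\lambda$ with positive optimum, and all ways of breaking ties.

The \emph{depth} of agent $i$ is $1$ if $\Ni=\emptyset$, and otherwise one more than the largest depth in $\Ni$. It is the first iteration in which $i$ can act. For $1\le q\le n$, let $\mathcal G_{n,q}$ be the set of graphs in which all depths are at most $q$.

A \emph{schedule} (an iteration assignment in \cite{sgm}) is a sequence $\bn=(n_1,\dots,n_p)$ of positive integers with sum $n$. It splits the agents into consecutive blocks of these sizes, and each agent observes exactly the earlier blocks. We write $\gamma_\lambda(\bn)$ for the ratio of this graph. The quantities to be determined are
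\[
\rho_\lambda(n,q)=\max_{\bn:\ p\le q}\gamma_\lambda(\bn),\qquad
\eta_\lambda(n,q)=\max_{G\in\mathcal G_{n,q}}\gamma_\lambda(G).
\]
In this notation, Theorems 1 and 2 of \cite{sgm} state that
\begin{equation}\label{eq:L}
\rho_1(n,q)=\eta_1(n,q)=\frac1L,\qquad L=\left\lceil\frac{n-1}{q}\right\rceil+1 .
\end{equation}

\section{Optimal Parallel Structures under Curvature}\label{sec:schedules}

It is convenient to write ratios in the form $\mu+\lambda/M$, so that a smaller $M$ is better. The bounds \eqref{eq:old} then say that the optimal $M$ lies between $r$ and $1+r/\lambda$.

A block of agents can lose value in two ways. Its members may duplicate one another, and they may take targets that later agents should have covered. The last block suffers only the first loss, which suggests making it larger than the rest. To say by how much, define
\begin{equation}\label{eq:params}
a=\left\lceil\frac{\lambda(n-1)}{1+\lambda(q-1)}\right\rceil,\quad
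K=1+\frac a\lambda,\quad
s=n-(q-1)(a-1),\quad
J=\min\{q-1,\,s-a\},
\end{equation}
and let $\sigma_j=\sum_{l=1}^{j}a^{l-1}\mu^{-l}$. Empty sums are zero.

\begin{theorem}\label{thm:main}
For $n\ge2$, $1\le q\le n$ and $0<\lambda<1$,
\begin{equation}\label{eq:main}
\rho_\lambda(n,q)=1-\lambda+\frac{\lambda}{M^*},\qquad M^*=\min\{M_0,\dots,M_J,M_{\mathrm F}\},
\end{equation}
where
\[
M_j=K-\frac{K-(s-j)}{1+\lambda(s-j)\sigma_j},\qquad
M_{\mathrm F}=n-q+1+\sum_{l=0}^{q-2}\mu^l .
\]
If $M^*=M_j$, an optimal schedule is
\begin{equation}\label{eq:opt}
(\underbrace{a-1,\dots,a-1}_{q-1-j},\ \underbrace{a,\dots,a}_{j},\ s-j),
\end{equation}
with zero entries deleted. If $M^*=M_{\mathrm F}$, an optimal schedule is $(n-q+1,1,\dots,1)$.

Moreover, $K-1/\lambda<M^*\le K$. If $a\ge2$, then $M^*=M_j$ for $j=j_0$ or $j=j_0+1$, where $j_0=\max\{0,s-\lfloor K\rfloor\}$.
\end{theorem}

\begin{table}[ht]
\centering
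\begin{tabular}{c|c|lc|lc}
$(n,q,\lambda)$ & Bounds \eqref{eq:old} & \multicolumn{2}{c|}{Even schedule} & \multicolumn{2}{c}{Optimal schedule}\\
\hline\hline
$(5,3,1/2)$ & $[0.600,\,0.750]$ & $(2,2,1)$ & $0.615$ & $(1,1,3)$ & $0.667$\\
$(10,2,1/2)$ & $[0.545,\,0.600]$ & $(5,5)$ & $0.550$ & $(3,7)$ & $0.571$\\
$(21,3,1/2)$ & $[0.533,\,0.571]$ & $(7,7,7)$ & $0.534$ & $(5,5,11)$ & $0.545$\\
$(6,2,1/4)$ & $[0.769,\,0.833]$ & $(3,3)$ & $0.781$ & $(1,5)$ & $0.800$
\end{tabular}
\caption{Competitive ratios from Theorems \ref{thm:main} and \ref{thm:schedule}, to three decimals. In the last row the even schedule is worse than running all six agents at once, which has ratio $0.792$.}
\label{tab:examples}
\end{table}

Table \ref{tab:examples} lists some examples. The candidate $M_{\mathrm F}$ matters only when $a=1$, but it cannot be dropped. For $n=4$, $q=3$ and $\lambda=0.1$, the schedule $(2,1,1)$ gives $M^*=3.9$, while every $M_j$ is at least $4$.

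Theorem \ref{thm:main} contains the value \eqref{eq:L} as a limit. Let $q\ge2$ and $\lambda\to1$. Eventually $a=L-1$, and then $M_j\to L$ for $j\ge1$, while $M_0$ and the limit of $M_{\mathrm F}$ are at least $L$. For $q=1$ we have $M^*=n=L$.

For fixed $q$ and $\lambda$, the estimate $K-1/\lambda<M^*\le K$ gives
\begin{equation}\label{eq:asym}
\rho_\lambda(n,q)=1-\lambda+\frac{\lambda\,(1+\lambda(q-1))}{n}+O(n^{-2}).
\end{equation}
The coefficients of $1/n$ in the two bounds \eqref{eq:old} are $\lambda^2q$ and $\lambda q$. So for $q\ge2$ neither bound has the correct coefficient.

To prove Theorem \ref{thm:main} we first evaluate every schedule. For a nonempty sequence $\bfm=(m_1,\dots,m_t)$ of positive integers, let
\begin{equation}\label{eq:Phi}
v_k=\prod_{l=k+1}^{t}\frac{m_l}{\mu}\quad(v_t=1),\qquad
\Phi(\bfm)=\frac{m_t+\sum_{k<t}(m_k+\lambda)v_k}{1+\lambda\sum_{k<t}v_k}.
\end{equation}
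Thus $\Phi(\bfm)$ is a weighted average of $m_t$ and the numbers $1+m_k/\lambda$ for $k<t$. This expresses the special role of the last block.

\begin{theorem}\label{thm:schedule}
For a schedule $\bn$, let $\Psi(\bn)$ be the maximum of $\Phi(\bfm)$ over all nonempty, not necessarily consecutive, subsequences $\bfm$ of $\bn$. Then
\[
\gamma_\lambda(\bn)=1-\lambda+\frac{\lambda}{\Psi(\bn)} .
\]
\end{theorem}

For example, $\Phi(m)=m$ and
\begin{equation}\label{eq:two}
\Phi(m_1,m_2)=\frac{m_1+1}{\lambda+\mu/m_2}.
\end{equation}
For fixed $q\ge2$, an even schedule therefore has $\Psi\ge(1-o(1))\,n/(\lambda q)$. By \eqref{eq:asym} it is strictly suboptimal for all large $n$. If $\lambda q<1$, it is eventually worse than using no communication at all.

The guarantee in Theorem \ref{thm:schedule} comes from the following certificate. The matching instances are given by Lemma \ref{lem:chain} in the next section.

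\begin{lemma}\label{lem:cert}
Let $\bn=(n_1,\dots,n_p)$ be a schedule. Suppose that $M$ and $1=u_1\le\dots\le u_p$ satisfy
\begin{equation}\label{eq:cert}
n_ku_k\le\lambda M-1+\mu u_{k+1}\quad(k<p),\qquad n_pu_p\le M .
\end{equation}
Then $\gamma_\lambda(\bn)\ge\mu+\lambda/M$.
\end{lemma}

Lemma \ref{lem:cert}, Theorem \ref{thm:schedule} and Theorem \ref{thm:main} are proved in Appendices \ref{app:cert}, \ref{app:schedule} and \ref{app:main}, respectively.

\section{Information Exchange under Curvature}\label{sec:graphs}

Table \ref{tab:examples} shows that deleting edges can raise the competitive ratio. It is therefore not obvious that schedules, which contain all edges between different blocks, are optimal among information graphs. The next theorem shows that they are, and that sparse graphs are not.

\begin{theorem}\label{thm:graph}
Let $0<\lambda<1$.
\begin{enumerate}
\item[(i)] For all $n\ge2$ and $1\le q\le n$, we have $\eta_\lambda(n,q)=\rho_\lambda(n,q)=1-\lambda+\lambda/M^*$.
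\item[(ii)] Fix $q\ge2$. If the graphs $G_n\in\mathcal G_{n,q}$ have $o(n^2)$ edges, then
\begin{equation}\label{eq:sparse}
\gamma_\lambda(G_n)\le1-\lambda+\frac{\lambda\max\{1,\lambda q\}+o(1)}{n}.
\end{equation}
\end{enumerate}
\end{theorem}

Since $\max\{1,\lambda q\}<1+\lambda(q-1)$, comparing \eqref{eq:sparse} with \eqref{eq:asym} shows that optimal graphs have $\Omega(n^2)$ edges. At $\lambda=1$, in contrast, the optimal graphs of \cite{sgm} have $O(n)$ edges for fixed $q$. The bound \eqref{eq:sparse} is sharp. The graph without edges attains it when $\lambda q\le1$, and the disjoint cliques behind \eqref{eq:old} attain it when $\lambda q\ge1$.

Both parts of the theorem come from locating the following structure in the graph.

\begin{definition}
A \emph{chain} in $G$ is a sequence $C_1,\dots,C_t$ of disjoint nonempty independent sets such that, for $k\ge2$, each agent of $C_k$ observes at least one agent of $C_{k-1}$.
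\end{definition}

\begin{lemma}\label{lem:chain}
If $G$ has a chain $C_1,\dots,C_t$, then $\gamma_\lambda(G)\le\mu+\lambda/\Phi(|C_1|,\dots,|C_t|)$.
\end{lemma}

The instance behind Lemma \ref{lem:chain} combines two known devices: a target shared by an independent set, as in \cite{grimsman,sgm}, and geometrically decreasing values, as in the tight examples for sequential greedy \cite{cc}. We find chains by greedy coloring, which was used to bound the ratio without curvature in \cite{gs}. The proofs are in Appendices \ref{app:chain} and \ref{app:graph}.

\section{Decision Rules beyond the Marginal Contribution}\label{sec:rules}

Finally, we keep the information constraints and allow the rule \eqref{eq:greedy} to change.

\begin{definition}
A \emph{deterministic local rule} selects the decision of agent $i$ as a function of $i$, $G$, $\lambda$, the set $X_i$, the observed decisions $x_{\Ni}$, and the values of $f$ on subsets of $X_i\cup x_{\Ni}$. Its competitive ratio is defined as for the greedy algorithm.
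\end{definition}

Take $L$ from \eqref{eq:L} and let $R=\{i<n: i\le(q-1)(L-1)\}$. Let $G^\circ$ join two agents of $[n-1]$ when they are congruent modulo $L-1$, and join agent $n$ to all of $R$. This graph has fewer than $nq$ edges. For $n\equiv1\pmod q$ it is the optimal graph of \cite{sgm}.

\begin{theorem}\label{thm:rule}
Let $0<\lambda\le1$. The largest competitive ratio over all $G\in\mathcal G_{n,q}$ and all deterministic local rules is $1-\lambda+\lambda/L$. It is attained on $G^\circ$, with arbitrary tie-breaking, by
\begin{equation}\label{eq:rule}
x_i\in\argmax_{e\in X_i}\ \bigl[f(e\mid x_{\Ni})+(L-1)(1-\lambda)f(e)\bigr].
\end{equation}
\end{theorem}

The rule \eqref{eq:rule} gives extra weight to the part of a decision's value that no other agent can duplicate. It raises the coefficient of $1/n$ in \eqref{eq:asym} to $\lambda q$, and it does so on a sparse graph. At $\lambda=1$, the theorem shows that no deterministic local rule improves on \eqref{eq:L}.

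Weighting the modular and submodular parts of an objective differently is a known idea \cite{feldman,net}. For $q=n$ the ratio in Theorem \ref{thm:rule} is $1-\lambda/2$, which Konda et al.\ \cite{konda} obtained by utility design for sequential play in resource allocation games. Theorem \ref{thm:rule} adds the exact dependence on $n$ and $q$, for general submodular objectives. It is proved in Appendix \ref{app:rule}.

\section{Conclusion}

We determined the best competitive ratio of the parallelized greedy algorithm for every number of agents, number of iterations and curvature. Two features of the unrestricted problem, the optimality of even partitions and of sparse graphs, fail for large $n$ at every fixed $q\ge2$ and $0<\lambda<1$. Both return if the agents use the reweighted rule \eqref{eq:rule}.

We have not determined the least number of edges in an optimal graph beyond its order of growth for fixed $q$. Our results also concern fixed schedules and deterministic rules only, and they make no claim about randomized ones.

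\appendix

\section{Proof of Lemma \ref{lem:cert}}\label{app:cert}

We derive one upper bound on the optimum for each iteration, and then combine these bounds with weights given by the $u_k$.

Let $x$ be a greedy profile and $o$ an optimal one, and write $f=w+h$ as in \eqref{eq:split}. Let $B_k$ be the $k$th block, and let $A_k=x_{B_1\cup\dots\cup B_k}$ with $A_0=\emptyset$. Define
\[
D_k=\sum_{i\in B_k}f(x_i\mid A_{k-1}),\qquad
E_k=\sum_{i\in B_k}h(x_i\mid A_{k-1}),\qquad
H_k=h(A_k)-h(A_{k-1}).
\]
The decision sets are disjoint, so $x_i,o_i\notin A_{k-1}$ for $i\in B_k$. Hence $D_k-E_k=w(x_{B_k})$, and
\begin{equation}\label{eq:basic}
f(x)=\sum_{k=1}^p(D_k-E_k+H_k),\qquad E_k\le n_kH_k,\qquad E_k\le\lambda D_k .
\end{equation}
The first inequality follows from the monotonicity of $h$. The second follows from $w(x_i)=\mu f(x_i)\ge\mu f(x_i\mid A_{k-1})$.

Fix $\tau\in[p]$. Since $h$ is monotone and submodular,
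\[
f(o)\le h(A_{\tau-1})+\sum_{i=1}^n\bigl[w(o_i)+h(o_i\mid A_{\tau-1})\bigr].
\]
Let $i\in B_k$. If $k\le\tau$, the bracket is at most $f(o_i\mid A_{k-1})$, because $A_{k-1}\subseteq A_{\tau-1}$. If $k>\tau$, it is at most $f(o_i)$, and $f(o_i)\le f(o_i\mid A_{k-1})/\mu$ by curvature. The greedy rule gives $f(o_i\mid A_{k-1})\le f(x_i\mid A_{k-1})$. As $1/\mu=1+\lambda/\mu$, we obtain
\begin{equation}\label{eq:cut}
f(o)\le\sum_{k<\tau}H_k+\sum_{k=1}^pD_k+\frac\lambda\mu\sum_{k>\tau}D_k .
\end{equation}

Set $u_{p+1}=M+1/\mu$. Then the first inequality of \eqref{eq:cert} also holds for $k=p$, and $u_k\le M<u_{p+1}$ for $k\le p$. The weights $\pi_\tau=\mu(u_{\tau+1}-u_\tau)$ are nonnegative and satisfy
\[
\sum_{\tau=1}^p\pi_\tau=\mu M+\lambda,\qquad
\sum_{\tau>k}\pi_\tau=\mu M+1-\mu u_{k+1},\qquad
\sum_{\tau<k}\pi_\tau=\mu(u_k-1).
\]
Multiplying \eqref{eq:cut} by $\pi_\tau$ and summing over $\tau$ gives
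\begin{subequations}
\begin{align}
(\mu M+\lambda)f(o)
&\le\sum_k\bigl[(\mu M+1-\mu u_{k+1})H_k+(\mu M+\lambda u_k)D_k\bigr]\\
&\le\sum_k\bigl[(M-n_ku_k)H_k+(\mu M+\lambda u_k)D_k\bigr]\label{eq:c2}\\
&\le\sum_k\bigl[MH_k-u_kE_k+(\mu M+\lambda u_k)D_k\bigr]\label{eq:c3}\\
&=\sum_k\bigl[M(D_k-E_k+H_k)-(M-u_k)(\lambda D_k-E_k)\bigr]\label{eq:c4}\\
&\le Mf(x),\label{eq:c5}
\end{align}
\end{subequations}
where \eqref{eq:c2} uses \eqref{eq:cert} and $H_k\ge0$, \eqref{eq:c3} uses $E_k\le n_kH_k$, \eqref{eq:c4} is a rearrangement, and \eqref{eq:c5} uses \eqref{eq:basic} and $u_k\le M$. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:chain}}\label{app:chain}

Let $m_k=|C_k|$ and take $v_k$ from \eqref{eq:Phi}, so that $\mu v_{k-1}=m_kv_k$ for $k\ge2$. We construct a weighted set cover problem.

For each $k$, create a set $Y_k$ of targets with total weight $\lambda v_k$. For $k<t$ it consists of $m_{k+1}$ targets $y_i$ of equal weight, indexed by $i\in C_{k+1}$. The set $Y_t$ is a single target. An agent outside the chain has one decision $x_i$, which covers nothing. An agent $i\in C_k$ has two decisions:
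\begin{itemize}
\item $x_i$ covers $Y_k$ and a private target of weight $\mu v_k$;
\item $o_i$ covers a private target of weight $v_k$ and, if $k\ge2$, the target $y_i\in Y_{k-1}$.
\end{itemize}
The weight of $y_i$ is $\lambda v_{k-1}/m_k=\lambda v_k/\mu$. So at least a fraction $\mu$ of the value of each decision is private, and $f\in\mathcal F_\lambda$.

Suppose that every agent $j<i$ has chosen $x_j$, and let $i\in C_k$. Agent $i$ observes nobody in $C_k$, so the marginal contribution of $x_i$ is $v_k$. If $k\ge2$, it observes somebody in $C_{k-1}$, whose decision covers $y_i$. So for every $k$ the marginal contribution of $o_i$ is also $v_k$. By induction on $i$, the profile $x$ is greedy.

Put $o_i=x_i$ outside the chain. Then
\[
f(x)=\sum_{k=1}^t(\mu m_k+\lambda)v_k,\qquad f(o)=\sum_{k=1}^tm_kv_k+\lambda\sum_{k<t}v_k .
\]
Thus $f(o)$ is the numerator in \eqref{eq:Phi}, and $f(x)-\mu f(o)=\lambda\bigl(1+\lambda\sum_{k<t}v_k\bigr)$. It follows that $f(x)/f(o)=\mu+\lambda/\Phi(\bfm)$. The optimum is at least $f(o)$, which proves the lemma. \hfill$\blacksquare$

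\section{Proof of Theorem \ref{thm:schedule}}\label{app:schedule}

For a given number $M$, define the increasing affine maps
\[
T_m(u)=\frac{mu-\lambda M+1}{\mu},\qquad T_{\bfm}=T_{m_t}\circ\dots\circ T_{m_1}.
\]
The conditions \eqref{eq:cert} say that $T_{n_k}(u_k)\le u_{k+1}$ for $k<p$ and $T_{n_p}(u_p)\le M+1/\mu$. The next lemma connects these maps with $\Phi$.

\begin{lemma}\label{lem:sign}
For every nonempty sequence $\bfm$ of positive integers, the numbers $T_{\bfm}(1)-(M+1/\mu)$ and $\Phi(\bfm)-M$ are positive multiples of each other.
\end{lemma}

\begin{proof}
Let $z_1=1$ and $z_{k+1}=T_{m_k}(z_k)$. Then
\[
\mu(z_{k+1}-1)=m_k(z_k-1)+m_k+\lambda-\lambda M .
\]
Multiply by $v_k$ and sum over $k$. Since $m_kv_k=\mu v_{k-1}$ for $k\ge2$, the sum telescopes to $\mu(z_{t+1}-1)=\sum_{k\le t}v_k(m_k+\lambda-\lambda M)$. Subtracting $\mu M+\lambda$ from both sides gives
\[
\mu\Bigl(z_{t+1}-M-\frac1\mu\Bigr)=m_t-M+\sum_{k<t}v_k(m_k+\lambda-\lambda M)
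=\bigl(\Phi(\bfm)-M\bigr)\Bigl(1+\lambda\sum_{k<t}v_k\Bigr).\qedhere
\]
\end{proof}

Every nonempty subsequence of the blocks of a schedule is a chain. So Lemma \ref{lem:chain} gives $\gamma_\lambda(\bn)\le\mu+\lambda/\Psi(\bn)$.

For the reverse inequality, let $M=\Psi(\bn)$, $u_1=1$, and $u_{k+1}=\max\{u_k,T_{n_k}(u_k)\}$ for $k<p$. By induction, $u_k$ is the image of $1$ under the maps of some subsequence, possibly empty, of $(n_1,\dots,n_{k-1})$. Hence $T_{n_p}(u_p)=T_{\bfm}(1)$ for a nonempty subsequence $\bfm$ of $\bn$. Since $\Phi(\bfm)\le M$, Lemma \ref{lem:sign} gives $T_{n_p}(u_p)\le M+1/\mu$. All the hypotheses of Lemma \ref{lem:cert} now hold, so $\gamma_\lambda(\bn)\ge\mu+\lambda/M$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We evaluate the candidates, show that they are achieved, and then exclude all other schedules by an exchange argument. We write $m^{(j)}$ for $j$ consecutive entries equal to $m$.

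\paragraph{The candidates.}
The definition of $a$ says that $(a-1)(q-1+1/\lambda)<n-1\le a(q-1+1/\lambda)$. Equivalently,
\begin{equation}\label{eq:srange}
K-1/\lambda<s\le K+q-1 .
\end{equation}
Since $K-1/\lambda=1+(a-1)/\lambda\ge a$, we have $s\ge a+1$. It follows that $J\ge0$ and $a\le s-J\le K$.

For the sequence $(a^{(j)},m)$ we have $\sum_{k<t}v_k=m\sigma_j$. For $(m,1^{(j)})$ we have $v_k=\mu^{k-1}v_1$ and $1+\lambda\sum_{k<t}v_k=\mu^{-j}=v_1$. Substituting into \eqref{eq:Phi} gives
\begin{equation}\label{eq:families}
\Phi(a^{(j)},m)=K-\frac{K-m}{1+\lambda m\sigma_j},\qquad
\Phi(m,1^{(j)})=m+\sum_{l=0}^{j-1}\mu^l .
\end{equation}
The first expression is increasing in $m$, and it is nondecreasing in $j$ when $m\le K$. We have $M_j=\Phi(a^{(j)},s-j)$ and $M_{\mathrm F}=\Phi(n-q+1,1^{(q-1)})$. From $s-J\le K$ we get $M^*\le M_J\le K$.

By \eqref{eq:srange} and $(s-j)\sigma_j\ge j$, for $0\le j\le J$ we have
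\[
K-(s-j)<\frac{1+\lambda j}{\lambda}\le\frac{1+\lambda(s-j)\sigma_j}{\lambda}.
\]
Thus $M_j>K-1/\lambda$. If $a\ge2$, then $M_{\mathrm F}\ge n-q+1\ge s=M_0$. If $a=1$, then $M_{\mathrm F}\ge2>K-1/\lambda$. This proves $K-1/\lambda<M^*\le K$.

We will also use the following fact. If $M\le K$, $m\ge a$ and $u\ge1$, then
\begin{equation}\label{eq:grow}
\mu\bigl(T_m(u)-u\bigr)=(m-\mu)u-\lambda M+1\ge a+\lambda-\lambda M\ge0 .
\end{equation}

\paragraph{The value $M^*$ is achieved.}
Suppose that $M^*=M_{\mathrm F}$. By \eqref{eq:families}, the subsequence of $(n-q+1,1^{(q-1)})$ with the largest $\Phi$ is the whole sequence. By Theorem \ref{thm:schedule}, this schedule has ratio $\mu+\lambda/M^*$.

Suppose that $M^*=M_j$. We apply Lemma \ref{lem:cert} to the schedule \eqref{eq:opt} with $M=M^*$. Assign $u=1$ to the initial blocks of size $a-1$, if there are any. Assign $1,T_a(1),\dots,T_a^j(1)$ to the last $j+1$ blocks. These values are nondecreasing by \eqref{eq:grow}. For an initial block, \eqref{eq:cert} reads $a-1\le\lambda(M-1)$, which holds because $M>K-1/\lambda$. For the next $j$ blocks it holds with equality by construction. For the last block it holds with equality by Lemma \ref{lem:sign}, because $\Phi(a^{(j)},s-j)=M$. Hence the ratio is at least $\mu+\lambda/M^*$.

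\paragraph{No schedule is better.}
By Theorem \ref{thm:schedule}, it suffices to rule out a schedule $\bn$ with $p\le q$ blocks and $\Psi(\bn)<M^*$. Suppose there is one, and put $M=\Psi(\bn)$ and $c=\lambda M-1$. Note that $M<K$. For two adjacent entries $(y,z)$ of a sequence,
\begin{equation}\label{eq:swap}
T_z(T_y(u))=\frac{yzu-cz-c\mu}{\mu^2}.
\end{equation}
All the maps are increasing. So if we change such a pair without increasing \eqref{eq:swap}, where $u$ is the image of $1$ under the preceding maps, then $T_{\bfm}(1)$ does not increase. By Lemma \ref{lem:sign}, the change preserves the inequality $\Phi(\bfm)\le M$.

\emph{Case 1: $c<0$.} Every $T_m$ maps positive numbers to positive numbers, so $u>0$ in \eqref{eq:swap}. Replacing $(y,z)$ by $(y+z-1,1)$ increases neither $yzu$ nor $-cz$. Doing this from right to left turns $\bn$ into $(n-p+1,1^{(p-1)})$. By \eqref{eq:families},
\[
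M\ge n-\sum_{l=0}^{p-2}(1-\mu^l)\ge n-\sum_{l=0}^{q-2}(1-\mu^l)=M_{\mathrm F},
\]
which contradicts $M<M^*$.

\emph{Case 2: $c\ge0$.} Let $\bfm=(m_1,\dots,m_t)$ be the subsequence of entries of $\bn$ that are at least $a$. There are at most $q-t$ other entries, each at most $a-1$. Therefore
\[
m_1+\dots+m_t\ge s+(t-1)(a-1).
\]
Since $s>a-1$, this forces $t\ge1$, and so $\Phi(\bfm)\le M$.

As long as all entries are at least $a$, \eqref{eq:grow} gives $u\ge1$ in \eqref{eq:swap}. Replacing $(y,z)$ by $(a,y+z-a)$ keeps all entries at least $a$. It lowers their product by $(y-a)(z-a)\ge0$ and does not lower the second entry, so it does not increase \eqref{eq:swap}. Doing this from left to right turns $\bfm$ into $(a^{(j)},m)$, where $j=t-1\le q-1$ and $m\ge\max\{a,s-j\}$. Hence $M\ge\Phi(a^{(j)},m)$.

If $j\le J$, then $M\ge\Phi(a^{(j)},s-j)=M_j$. If $j>J$, then $J=s-a$, and
\[
M\ge\Phi(a^{(j)},a)\ge\Phi(a^{(J)},a)=M_J .
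\]
Both conclusions contradict $M<M^*$. This proves \eqref{eq:main} and the optimality of the stated schedules.

\paragraph{Two candidates suffice when $a\ge2$.}
We have seen that $M_{\mathrm F}\ge M_0$. If $j<j_0$, then $s-j>K$, so $M_j>K\ge M^*$. It remains to show that $M_{j-1}\le M_j$ for $j_0+2\le j\le J$.

For such $j$, put $m=s-j$ and $M=M_j$. Then $1\le m\le K-2$ and $0<M\le K$. Lemma \ref{lem:sign} gives $T_a^j(1)=M/m$, so $T_a^{j-1}(1)=(\lambda M-1+\mu M/m)/a$. Consequently
\[
(m+1)\,T_a^{j-1}(1)\le\frac Ma\,g(m),\qquad\text{where } g(y)=(y+1)\Bigl(\lambda+\frac\mu y-\frac1K\Bigr).
\]
The function $g$ is convex for $y>0$, and $g(1)<2\le a$. Since $\lambda K=a+\lambda\ge2$, we have $\mu/(K-2)\le1/K$, and so $g(K-2)\le\lambda(K-1)=a$. By convexity $g(m)\le a$. Thus $(m+1)T_a^{j-1}(1)\le M$, and Lemma \ref{lem:sign} gives $M_{j-1}=\Phi(a^{(j-1)},m+1)\le M$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:graph}}\label{app:graph}

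Given $G\in\mathcal G_{n,q}$, color the agents in the order $1,\dots,n$, giving agent $i$ the least positive integer that is not the color of an agent in $\Ni$. By induction, the color of an agent is at most its depth. So the nonempty color classes are $V_1,\dots,V_p$ for some $p\le q$. Each class is independent, and each agent of $V_k$ observes an agent of $V_l$ for every $l<k$.

\emph{Part (i).} Every nonempty subsequence of $V_1,\dots,V_p$ is a chain. Let $\bn=(|V_1|,\dots,|V_p|)$. Lemma \ref{lem:chain} and Theorem \ref{thm:schedule} give
\[
\gamma_\lambda(G)\le\mu+\lambda/\Psi(\bn)=\gamma_\lambda(\bn)\le\rho_\lambda(n,q).
\]
Conversely, the graph of a schedule with at most $q$ blocks belongs to $\mathcal G_{n,q}$. So $\eta_\lambda(n,q)=\rho_\lambda(n,q)$.

\emph{Part (ii).} Fix an integer $t\ge1$ and $0<\varepsilon<1/q$. Call an agent of $G_n$ \emph{light} if its degree is at most $\varepsilon n/t$. All but $o(n)$ agents are light. Take a maximal matching in the subgraph induced by the light agents.

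If the matching has fewer than $tq^2$ edges, the unmatched light agents form an independent set of size $n-o(n)$. This is a chain of length one, so $n(\gamma_\lambda(G_n)-\mu)\le\lambda+o(1)$.

Otherwise, some $t$ matching edges agree both in the color of the earlier endpoint and in the color of the later endpoint. Let $I$ be the set of their earlier endpoints and $C_2$ the set of their later endpoints. These sets are independent and disjoint. Let $C_1$ consist of $I$ together with those agents of a largest color class that have no neighbor in $I$.

The set $C_1$ is independent. It is disjoint from $C_2$, because each agent of $C_2$ observes an agent of $I$. So $C_1,C_2$ is a chain. The agents of $I$ have at most $\varepsilon n$ neighbors in total, so $|C_1|\ge(1/q-\varepsilon)n$. Lemma \ref{lem:chain} and \eqref{eq:two} give
\[
n\bigl(\gamma_\lambda(G_n)-\mu\bigr)\le\frac{\lambda(\lambda+\mu/t)}{1/q-\varepsilon}.
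\]
Hence $\limsup_n n(\gamma_\lambda(G_n)-\mu)$ is at most the larger of $\lambda$ and this bound. Letting $t\to\infty$ and $\varepsilon\to0$ proves \eqref{eq:sparse}. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:rule}}\label{app:rule}

We first analyze the rule \eqref{eq:rule} on $G^\circ$. An agent $i<n$ has depth $\lceil i/(L-1)\rceil$, which is at most $q$ because $n-1\le q(L-1)$. The agents of $R$ have depth at most $q-1$, so $G^\circ\in\mathcal G_{n,q}$. If $j$ is observed by some $i<n$, then $j\le i-(L-1)\le(q-1)(L-1)$. Therefore $\Ni\subseteq R$ for every $i$.

With $f=w+h$ as in \eqref{eq:split}, agent $i$ maximizes $Lw(e)+h(e\mid x_{\Ni})$. Let $o$ be an optimal profile. Then
\begin{subequations}
\begin{align}
(\mu L+\lambda)f(o)&\le Lw(o)+h(o)\label{eq:r1}\\
&\le h(x_R)+\sum_{i=1}^n\bigl[Lw(o_i)+h(o_i\mid x_{\Ni})\bigr]\label{eq:r2}\\
&\le h(x_R)+\sum_{i=1}^n\bigl[Lw(x_i)+h(x_i\mid x_{\Ni})\bigr]\label{eq:r3}\\
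&=Lw(x)+h(x_{R\cup\{n\}})+\sum_{Q}h(x_Q)\label{eq:r4}\\
&\le Lf(x),\label{eq:r5}
\end{align}
\end{subequations}
where $Q$ ranges over the $L-1$ residue classes in $[n-1]$. Here \eqref{eq:r1} uses $w(o)\ge\mu f(o)$, and \eqref{eq:r2} uses $\Ni\subseteq R$ with the monotonicity and submodularity of $h$. Step \eqref{eq:r3} is the decision rule, \eqref{eq:r4} telescopes within each class, and \eqref{eq:r5} uses the monotonicity of $h$. So the ratio is at least $\mu+\lambda/L$.

Now fix any $G\in\mathcal G_{n,q}$ and any deterministic local rule. By the pigeonhole principle, some set $I\subseteq[n-1]$ of $L-1$ agents has a common depth. No agent of $I$ observes an agent of $I\cup\{n\}$.

Give each agent of $I$ two decisions and every other agent one. Each way of marking one decision of every agent in $I$ defines an objective in $\mathcal F_\lambda$, as follows:
\begin{itemize}
\item the marked decisions and the decision of agent $n$ all cover one common target of weight $\lambda$, and each also covers a private target of weight $\mu$;
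\item each unmarked decision of an agent in $I$ covers a private target of weight $1$;
\item the remaining decisions cover nothing.
\end{itemize}
For $i\in I$, the observed decisions are forced, and $f(A)=|A\cap X_i|$ for all $A\subseteq X_i\cup x_{\Ni}$, whatever the marking. So the decision that the rule selects for $i$ does not depend on the marking. Mark exactly the selected decisions. The rule then obtains $\mu L+\lambda$, while the profile using the unmarked decisions has value $L$. Its ratio is therefore at most $\mu+\lambda/L$. \hfill$\blacksquare$

\end{document}
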